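# Sharp thresholds for perfect simulation of bounded repulsive auto-models; application to truncated Gaussian densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pairwise repulsive auto-models on arbitrary graphs, with an arbitrary non-degenerate site law $\nu$ on a bounded interval $[0,B]$. Let $m(s)$ and $v(s)$ be the mean and variance of the law proportional to $e^{-sx}\nu(dx)$. We prove that $\epsilon_c=\sup_s\{s-m(s)/v(s)\}$ is a sharp computational threshold for the lower bound on the external fields. At or above it, exact simulation takes expected polynomial time for every fixed bound on the total interaction at a site. Below it, approximate simulation is NP-hard once that bound is large enough. When $v^{-1/2}$ is convex, as it is for truncated normal laws, we also find the exact critical value of the interaction bound. On bipartite graphs, strictly inside these tractable regions, One-Shot CFTP needs $O(\log d)$ expected sweeps in dimension $d$.

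**Keywords:** Auto-models; coupling from the past; computational phase transition; truncated Gaussian densities.

**AMS Subject Classification:** Primary 65C40; Secondary 60K35, 68Q17.

## 1 Introduction

Coupling from the past (CFTP; Propp and Wilson, 1996) can be set up for many distributions with monotone full conditionals. Whether it finishes in reasonable time in high dimensions is a separate question. Beskos and Roberts (2005) construct a One-Shot CFTP algorithm for truncated Gaussian densities and indicate how to carry it over to other conditionally specified models. They leave the convergence of the bounding paths to be checked case by case.

Their examples contain a contrast. A truncated Gaussian with general negative interactions is treated only under diagonal dominance. For the autogamma model, whose interactions have the same form, the paths converge at every interaction strength (Møller, 1999). In this paper we identify the property of the site law that makes strong repulsion harmless, and show that its failure obstructs every efficient algorithm unless NP = RP.

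Let $\nu$ be a probability measure on $[0,B]$, $B<\infty$, that is not a point mass. We consider the auto-models (Besag, 1974)

$$\pi(d\mathbf x)\propto\exp\Big\{-\sum_{i=1}^d\epsilon_ix_i-\sum_{i<j}\epsilon_{ij}x_ix_j\Big\}\prod_{i=1}^d\nu(dx_i),\tag{1}$$

with *fields* $\epsilon_i\in\mathbb R$ and *couplings* $\epsilon_{ij}=\epsilon_{ji}\ge0$, $\epsilon_{ii}=0$. Put $L(s)=\int e^{-sx}\nu(dx)$ and $p_s(dx)=e^{-sx}\nu(dx)/L(s)$. If $\mathbf X\sim\pi$, then

$$X_i\mid\mathbf X_{-i}=\mathbf x_{-i}\ \sim\ p_{s_i},\qquad s_i=\epsilon_i+\sum_j\epsilon_{ij}x_j.\tag{2}$$

We write $m(s)$ and $v(s)$ for the mean and variance of $p_s$. Thus $m'=-v<0$, and $v(s)\to0$ as $s\to\infty$. We also write $\Lambda_i=\sum_j\epsilon_{ij}$.

**Definition 1** *The class $\mathcal M(\epsilon,\Lambda)$ consists of the models (1), in all dimensions, with $\epsilon_i\ge\epsilon$ and $\Lambda_i\le\Lambda$ for every $i$.*

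There is no restriction on degrees or short cycles, and individual couplings need not be small. Our results are expressed through

$$\epsilon_c=\sup_{s\in\mathbb R}\Big\{s-\frac{m(s)}{v(s)}\Big\}\le\infty,\qquad \Lambda_c(\epsilon)=\inf\Big\{\frac1{v(s)}:\ s-\frac{m(s)}{v(s)}>\epsilon\Big\}.\tag{3}$$

For every $\nu$ as above, $\epsilon_c$ separates the values of $\epsilon$ at which every fixed $\Lambda$ is tractable from those at which some $\Lambda$ is NP-hard. When $v^{-1/2}$ is convex, $\Lambda_c(\epsilon)$ gives the whole boundary between the two regimes.

Sharp thresholds of this kind are known for two-valued spins on graphs of bounded degree (Weitz, 2006; Li et al., 2013; Sly and Sun, 2014), including the critical point (Chen et al., 2025). The algorithmic side of that theory rests on Weitz's reduction to trees, which is special to two values. For more values, Galanis et al. (2015) prove hardness under conditions on the dominant phases. Recent algorithms approach the threshold of the antiferromagnetic Potts model when the degree is large (Chen and Liu, 2026; arXiv:2612.26738). For continuous variables the standard sufficient conditions are weak dependence and log-concavity (Lovász and Vempala, 2007). We know of no earlier sharp threshold for (1) with a general site law, or with truncated normal conditionals.

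Our main tool is a covariance inequality, proved by removing one site and varying its value continuously. Michelen and Perkins (2023) use a recursion of this type for repulsive gases. The new step is to keep track of the margin that the removed site releases at its neighbours. This margin pays for the fluctuations of the local field $s_i$. As a result, a condition on one variable controls every graph with no loss in the constant.

Section 2 states the main theorem and Section 3 proves the covariance inequality. Section 4 analyses One-Shot CFTP on bipartite graphs, and Section 5 gives an exact algorithm for all graphs. Section 6 treats hardness. Section 7 applies the results to truncated Gaussian and other densities, and Section 8 concludes.

## 2 The Two Thresholds

We call a class *tractable* if some algorithm returns an exact draw from each member using at most $Cd^C$ operations on average. Real arithmetic, comparisons, exponentials, uniform variates and draws from $p_s$ each count as one operation. The algorithm and $C$ may depend on $\nu$, $\epsilon$ and $\Lambda$.

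We call a class *hard* if it has a subclass, with bounded degree and with coefficients from a finite set of rationals, for which the following holds for some $\zeta>0$. Unless NP = RP, no randomised polynomial-time algorithm has an output that can be coupled with $\mathbf X\sim\pi$ so as to be within $\zeta$ of it in every coordinate with probability at least $3/4$.

**Theorem 1** *Let $\nu$ be any law on $[0,B]$ other than a point mass, let $\epsilon\in\mathbb R$ and let $0<\Lambda<\infty$.*

*(i) If $\epsilon\ge\epsilon_c$, then $\mathcal M(\epsilon,\Lambda)$ is tractable.*

*(ii) If $\epsilon<\epsilon_c$ and $\Lambda>\Lambda_c(\epsilon)$, then $\mathcal M(\epsilon,\Lambda)$ is hard.*

*(iii) If $\epsilon<\epsilon_c$, $v^{-1/2}$ is convex on $[\epsilon,\infty)$ and $\Lambda\le\Lambda_c(\epsilon)$, then $\mathcal M(\epsilon,\Lambda)$ is tractable.*

Note that $\Lambda_c(\epsilon)$ is finite exactly when $\epsilon<\epsilon_c$.

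Replacing $\nu$ by $p_\epsilon$ subtracts $\epsilon$ from all fields and from $\epsilon_c$. **We therefore take $\epsilon=0$ from here to the end of Section 6.** Both tractable cases are handled through one condition.

**Definition 2** *A certificate for $\mathcal M(0,\Lambda)$ is a triple $a,\alpha,\beta\ge0$, with $\alpha+\beta>0$ and $a\ge\alpha\Lambda$, such that $\Psi(s):=a+\beta s$ satisfies*

$$\Psi(s)\,v(s)\le\alpha+\beta m(s)\qquad\text{for all }s\ge0.\tag{4}$$

*Its margin is $w=a-\alpha\Lambda$. The margin of site $i$ in a given model is $w_i=a+\beta\epsilon_i-\alpha\Lambda_i\ge w$.*

**Proposition 1** *A certificate exists in cases (i) and (iii) of Theorem 1. It has $w>0$ if $\epsilon>\epsilon_c$ in case (i), or if $\Lambda<\Lambda_c(\epsilon)$ in case (iii).*

*Proof:* In case (i) take $\alpha=0$, $\beta=1$ and $a=-\epsilon_c\ge0$. Then (4) follows from (3). Case (iii) is in the Appendix. □

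## 3 A Covariance Inequality

Fix a certificate and a model in $\mathcal M(0,\Lambda)$. Call $f:[0,B]^d\to\mathbb R$ *admissible* if, for each $k$, it is Lipschitz in $x_k$ with constant at most $w_k$.

**Theorem 2** *For every admissible $f$ and every site $i$,*

$$|\mathrm{Cov}(X_i,f(\mathbf X))|\le\alpha+\beta\,\mathbb EX_i.\tag{5}$$

*Proof:* We use induction on $d$. Fix $i$ and set $y=\sum_k\epsilon_{ik}x_k$. When $d=1$ we have $y=0$, and the argument needs no induction hypothesis.

For $t\in[0,B]$, let $\pi^t$ be the model on the other sites with fields $\epsilon_k+t\epsilon_{ik}$. It is their conditional law given $X_i=t$, and it belongs to $\mathcal M(0,\Lambda)$. Its row sums are $\Lambda_k-\epsilon_{ik}$, so its margins are

$$w_k+(\alpha+\beta t)\epsilon_{ik}.$$

Both functions $\pm f(t,\cdot)+(\alpha+\beta t)y$ are therefore admissible for $\pi^t$. Apply (5) to them at site $k$, multiply by $\epsilon_{ik}$ and sum over $k$. Put $h(t)=\mathbb E^ty$, so that $h'(t)=-\mathrm{Var}^t(y)$. We obtain

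$$|\mathrm{Cov}^t(y,f(t,\cdot))|\le\alpha\Lambda_i+\beta h(t)+(\alpha+\beta t)h'(t).\tag{6}$$

The function $F(t)=\mathbb E^tf(t,\cdot)$ is Lipschitz. Changing $t$ changes both the integrand and the measure, so almost everywhere

$$|F'(t)|\le w_i+|\mathrm{Cov}^t(y,f(t,\cdot))|\le H'(t),$$

where

$$H(t)=at+(\alpha+\beta t)(\epsilon_i+h(t)).$$

Thus $H\pm F$ are non-decreasing, and each has non-negative covariance with $X_i$.

Let $S=s_i(\mathbf X)$. Since $H(X_i)=\mathbb E[\alpha S+X_i\Psi(S)\mid X_i]$, we get

$$|\mathrm{Cov}(X_i,f)|=|\mathrm{Cov}(X_i,F(X_i))|\le\mathrm{Cov}\big(X_i,\ \alpha S+X_i\Psi(S)\big).$$

Now condition on $S$ instead. By (2), the right side equals

$$\mathbb E[\Psi(S)v(S)]+\mathrm{Cov}\big(m(S),\ \alpha S+m(S)\Psi(S)\big).$$

By (4), the first term is at most $\alpha+\beta\,\mathbb EX_i$. The function $\alpha s+m(s)\Psi(s)$ has derivative $\alpha+\beta m-\Psi v\ge0$, while $m$ is decreasing. Hence the second term is at most zero. □

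Let $\mathrm{Lip}(f)$ denote the largest coordinatewise Lipschitz constant of $f$. Suppose all site margins are at least $w'>0$. Apply (6) to $w'f/\mathrm{Lip}(f)$, and use $h\le B\Lambda$ and $h'\le0$. The conditional expectation $F_i(t)=\mathbb E[f\mid X_i=t]$ then satisfies

$$\mathrm{Lip}(F_i)\le\Big(1+\frac{(\alpha+\beta B)\Lambda}{w'}\Big)\mathrm{Lip}(f).\tag{7}$$

This is a Wasserstein version of the coupling independence of Chen and Zhang (2023).

**Example:** If $sv(s)\le m(s)$ for all $s\ge0$, Theorem 2 with $f$ linear gives

$$\sum_k\epsilon_k\,|\mathrm{Cov}(X_i,X_k)|\le\mathbb EX_i$$

on every graph and for all couplings. Gamma conditionals have $m(s)=\delta/s$ and $v(s)=\delta/s^2$. So the autogamma model, though unbounded, is the case of equality in this criterion.

## 4 The Bipartite Algorithm

Suppose the sites split into classes $I$ and $J$, with couplings only between classes. Put $\sigma_i=1$ on $I$ and $\sigma_i=-1$ on $J$, and order configurations by the coordinates $\sigma_ix_i$. This is the parity switch of Beskos and Roberts (2005). In this order the Gibbs updates are monotone, and increasing functions are positively correlated under $\pi$ (Karlin and Rinott, 1980).

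We use their block. Its first phase, which forces the paths into a compact set, is not needed here.

**Bridging the gap.** Run $n$ sweeps from the top and bottom states, updating $I$ and then $J$ by inverse distribution functions with common uniforms. Call the resulting states $\mathbf X^u$ and $\mathbf X^l$.

**One-shot coalescence.** Run one more sweep with their Monotone Independence Coupler. At a given site, let the local fields of the paths lie in $[s^-,s^+]$, with midpoint $s^*$. Draw $Y\sim p_{s^*}$ and an independent uniform $\xi$. A path with field $s$ and inverse-cdf value $Z$ takes the value $Y$ if

$$\xi\le\exp\{-(s-s^*)(Y-Z)\},\tag{8}$$

and keeps $Z$ otherwise. This is an independence Metropolis step for $p_s$, so the update still has law $p_s$.

**Synthesis.** The block succeeds if all paths merge. The read-once protocol (Wilson, 2000; Beskos and Roberts, 2005, Theorem 1) turns independent blocks with success probability $\rho$ into an exact draw after $2/\rho$ blocks on average.

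**Theorem 3** *Suppose there is a certificate with $w>0$, and put $\gamma=w/\{w+(\alpha+\beta B)\Lambda\}$. For every bipartite model in $\mathcal M(0,\Lambda)$, a block with*

$$n\ge1+\gamma^{-1}\log(2+2d\Lambda B^2/\gamma)$$

*succeeds with probability at least $1/2$.*

In case (i), and in the original parameters, $\gamma^{-1}=1+B\Lambda/(\epsilon-\epsilon_c)$.

*Proof:* Define

$$g=\sum_i\sigma_iw_ix_i,\qquad T=\sum_i\sigma_i\Psi(s_i)\{x_i-m(s_i)\}.$$

Neighbours have opposite signs, so (4) gives

$$\begin{aligned}\sigma_k\partial_kT&=\Psi(s_k)-\sum_i\epsilon_{ik}\big[\beta\{x_i-m(s_i)\}+\Psi(s_i)v(s_i)\big]\\&\ge\Psi(s_k)-\sum_i\epsilon_{ik}(\alpha+\beta x_i)=w_k.\end{aligned}$$

Thus $T-g$ is increasing.

Let $f$ be bounded and increasing, and let it depend on one class only, say $I$. Put $c_i=\sigma_i\mathrm{Cov}(f,X_i\mid\mathbf X_{-i})\ge0$. Since $\Psi(s_i)\le w_i+(\alpha+\beta B)\Lambda\le w_i/\gamma$,

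$$\mathrm{Cov}(f,g)\le\mathrm{Cov}(f,T)=\sum_{i\in I}\mathbb E[\Psi(s_i)c_i]\le\gamma^{-1}\sum_{i\in I}w_i\,\mathbb Ec_i.$$

The last sum equals $\mathrm{Cov}(f,g)-\mathrm{Cov}(\mathbb E[f\mid\mathbf X_J],g)$. Therefore

$$\mathrm{Cov}(\mathbb E[f\mid\mathbf X_J],g)\le(1-\gamma)\,\mathrm{Cov}(f,g),\tag{9}$$

and the same holds with the classes exchanged.

As in Peres and Winkler (2013), we follow the densities of the extreme paths relative to $\pi$. After one sweep they are proportional to $\prod_{j\in J}L(s_j)^{-1}$ and $\prod_{j\in J}e^{-Bs_j}L(s_j)^{-1}$. These are respectively increasing and decreasing functions of $\mathbf x_I$. Each further half sweep replaces a density by its conditional expectation given the other class, which preserves monotonicity. For a density $f$, the quantity $\mathrm{Cov}(f,g)$ is the bias in the mean of $g$. By (9), the difference $\mathbb Eg(\mathbf X^u)-\mathbb Eg(\mathbf X^l)$ shrinks by a factor $1-\gamma$ in each half sweep.

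After the first sweep, (4) gives

$$w_i\,\mathbb E|X_i^u-X_i^l|\le B\Lambda\sup_{s\ge\epsilon_i}w_iv(s)\le B\Lambda(\alpha+\beta B).$$

After $n$ sweeps we therefore have

$$\mathbb E\|\mathbf X^u-\mathbf X^l\|_1\le(dB/\gamma)(1-\gamma)^{2(n-1)}.$$

By (8), all paths accept $Y$ when $\xi\le1-B(s^+-s^-)$. Summing over the possible sites of a first failure bounds the failure probability by $B\Lambda\,\mathbb E\|\mathbf X^u-\mathbf X^l\|_1\le1/2$. □

## 5 The General Algorithm

Odd cycles destroy the order used above. We instead bound the spectral gap of the Gibbs sampler by Theorem 2, and then remove the remaining error by regeneration.

### 5.1 The spectral gap

Let $P_if=\mathbb E[f\mid\mathbf X_{-i}]$ and $\mathcal E(f)=\sum_i\mathbb E\,\mathrm{Var}(f\mid\mathbf X_{-i})$. An inequality $\mathrm{Var}(f)\le A\,\mathcal E(f)$ gives the random-scan Gibbs sampler a gap of at least $1/(dA)$.

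**Theorem 4** *If a certificate exists, every model in $\mathcal M(0,\Lambda)$ satisfies $\mathrm{Var}(f)\le A\,\mathcal E(f)$ for all $f\in L^2(\pi)$, with $A\le Cd^C$. If $w>0$, then $A$ can be taken independent of $d$.*

The proof uses a continuous-spin version of field localization (Chen et al., 2021; Chen and Eldan, 2022). Integrating along it to reach the critical point follows Chen et al. (2025).

*Proof:* We use the following standard observation twice (compare M.-F. Chen, 1998). Let $R$ be a bounded self-adjoint operator on the mean-zero subspace of $L^2$ of a law on $[0,B]^d$. If $\mathrm{Lip}(Rf)\le K\,\mathrm{Lip}(f)$ for all Lipschitz $f$ in this subspace, then $\|R\|\le K$. Indeed $\|R^nf\|_2\le dBK^n\mathrm{Lip}(f)$, so the spectral measure of $f$ is supported in $[-K,K]$, and such $f$ are dense.

*Step 1: weak dependence.* Suppose $\Lambda v(s)\le1-\theta$ for all $s\ge\min_i\epsilon_i$, with $\theta>0$. Let $\mathrm{Lip}(f)\le1$. For a 1-Lipschitz function $\phi$ we have $|\partial_sp_s(\phi)|\le v(s)$. So for $i\ne k$, the Lipschitz constant of $P_if$ in $x_k$ is at most $1+\epsilon_{ik}(1-\theta)/\Lambda$. Also, $P_kf$ does not depend on $x_k$. Hence $\mathrm{Lip}(\sum_iP_if)\le d-\theta$, and the observation gives

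$$\mathrm{Var}(f)\le\theta^{-1}\mathcal E(f).\tag{10}$$

*Step 2: raising the fields.* Suppose all site margins are at least $w'>0$. Given $\mathbf X\sim\pi$, attach to each site $i$ an independent exponential clock of rate $X_i$, and reveal $X_i$ when it rings. Let $\mathcal F_\tau$ be the information available at time $\tau$.

Given $\mathcal F_\tau$, the unrevealed sites follow a model $\mu$ of the form (1). It is obtained by conditioning on the revealed values and adding $\tau$ to every field. Its fields are at least $\tau$ and its margins are at least $w'+\beta\tau$.

For $f$ centred under $\mu$, put $F_i=\mu(f\mid x_i)$ and $Rf=\sum_i\{x_iF_i-\mu(x_iF_i)\}$, summing over unrevealed sites. This operator is self-adjoint, with quadratic form $\sum_i\mu(x_iF_i^2)$. Since $F_i$ has mean zero, $\mathrm{Lip}(x_iF_i)\le2B\,\mathrm{Lip}(F_i)$. By (7) and the observation,

$$\sum_i\mu(x_iF_i^2)\le K(\tau)\mathrm{Var}_\mu(f),\qquad K(\tau)=2B\Big(1+\frac{(\alpha+\beta B)\Lambda}{w'+\beta\tau}\Big).\tag{11}$$

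Fix a bounded $f$ and let $V(\tau)=\mathbb E\,\mathrm{Var}(f\mid\mathcal F_\tau)$. Over a further time $\eta$ there are three possibilities.

- No clock rings, and the conditional mean of $f$ moves by $O(\eta)$.
- Only clock $i$ rings, with $X_i\in dt$. This has probability $(\eta t+O(\eta^2))\mu(x_i\in dt)$, and the mean moves by $F_i(t)+O(\eta)$.
- Several clocks ring, which has probability $O(\eta^2)$.

The error constants depend only on $d$, $B$ and $\sup|f|$. By (11),

$$V(\tau)-V(\tau+\eta)\le\eta K(\tau)V(\tau)+O(\eta^2),$$

and hence $V(\tau)\ge V(0)\exp(-\int_0^\tau K)$.

Choose $\tau_1$, independent of $d$, with $\Lambda v(s)\le1/2$ for $s\ge\tau_1$. Apply (10) conditionally on $\mathcal F_{\tau_1}$. Extra conditioning reduces expected conditional variances, so $V(\tau_1)\le2\mathcal E(f)$. Thus

$$\mathrm{Var}(f)\le2\exp\Big(\int_0^{\tau_1}K(\tau)\,d\tau\Big)\mathcal E(f).\tag{12}$$

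This extends to $L^2$ by density. Taking $w'=w$ settles the case $w>0$.

*Step 3: zero margin.* Multiplying a density by a factor bounded above and below changes $\mathrm{Var}$ and $\mathcal E$ by bounded factors (Holley and Stroock, 1987).

If $\beta>0$, add $1/d$ to every field. The density changes by a factor within $e^{\pm B}$, and (12) with $w'=\beta/d$ gives $A\le Cd^C$.

If $\beta=0$, then (4) implies $\Lambda v\le1$. Multiply all couplings by $1-1/d$. The density changes by a factor within $e^{\pm\Lambda B^2}$, and (10) gives $A\le Cd$. □

### 5.2 Exact draws

We need the following result of Lee et al. (2014, Section 3). Suppose a Markov kernel moves from every state to one specified state with probability at least a known $\theta\in(0,1/2]$. Then an exact draw from its invariant law can be made with $O(1/\theta)$ calls to the kernel on average. We build such a kernel by a walk on partial configurations, in the manner of Sinclair and Jerrum (1989).

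*Proof of Theorem 1(i) and (iii):* Let $\pi_j$ be the model on the first $j$ sites, with the others deleted. Level $j=0$ consists of the empty configuration. Put $b=\Lambda B^2$.

From any starting point, one systematic sweep produces a law with density at most $e^{bd}$ relative to $\prod_{i\le j}p_{\epsilon_i}$, and hence at most $e^{2bd}$ relative to $\pi_j$. By Proposition 1 and Theorem 4, a further $O(dA(d+\log(1/\zeta)))$ random-scan updates bring it within $\zeta$ of $\pi_j$ in total variation. Call this $\pi_j$-preserving operation a *refresh*.

An *up-trial* from level $j-1$ draws $x_j\sim p_{\epsilon_j}$ and accepts it with probability $\exp(-x_j\sum_{i<j}\epsilon_{ij}x_i)$. Let $r_j$ be its acceptance probability from $\pi_{j-1}$. Let $\tilde r_j$ be its acceptance probability from a refresh of the zero vector. Both lie in $[e^{-b},1]$, and $|r_j-\tilde r_j|\le\zeta$. A coin with probability $\tilde r_j$ can be simulated directly.

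At level $j$, first refresh, and then proceed as follows.

- With probability $1/4$, make an up-trial, if $j<d$.
- With probability $1/4$, toss an independent $\tilde r_j$-coin and delete $x_j$ on success, if $j>0$.
- Otherwise do nothing.

An accepted up-trial carries $\pi_{j-1}$ to $r_j\pi_j$. The level move is therefore reversible for $\sum_jq_j\pi_j$, where $q_j/q_{j-1}=r_j/\tilde r_j$, and the whole step preserves this mixture.

From any state, the law of the next level is within $\zeta$ of that of a lazy symmetric walk on $\{0,\dots,d\}$ with edge probabilities $r_j/4$. This walk has uniform invariant law and gap at least $c/d^2$. After $n=\lceil Cd^3\rceil$ steps it is at $0$ with probability at least $1/(2d+2)$, whatever its start.

Take $\zeta=1/\{n(4d+4)\}$. Then our $n$-step kernel reaches the empty configuration with probability at least $1/(4d+4)$ from every state. The result of Lee et al. gives exact draws from $\sum_jq_j\pi_j$ in expected polynomial time. Since $q_j/q_{j-1}=1+O(\zeta)$, we have $q_d\ge c/d$. Repeat until a draw has level $d$, and return it. □

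## 6 Beyond the Threshold

Suppose $\Lambda>\Lambda_c(0)$. By (3), there are $s>0$ and $\lambda$ with

$$1/v(s)<\lambda<\min\{\Lambda,\ s/m(s)\}.\tag{13}$$

Take two groups of $N$ independent $p_s$ variables. Let $u$ and $u'$ be the group averages minus $m(s)$, and reweight by $e^{-\lambda Nuu'}$. The resulting *gadget* has couplings $\lambda/N$ and fields $s-\lambda m(s)>0$, so it belongs to $\mathcal M(0,\Lambda)$. Mean-field gadgets have been used similarly for Ising models by Galanis et al. (2024).

Let $\mathcal I$ be the Cramér rate function of the centred law $p_s$, and put

$$G(u,u')=-\mathcal I(u)-\mathcal I(u')-\lambda uu',\qquad G^*=\max G.$$

By the theorems of Cramér and Varadhan (Dembo and Zeitouni, 1998), the pair $(u,u')$ in the gadget satisfies a large deviation principle with rate $G^*-G$.

As $t\to0$, we have $G(t,-t)=(\lambda-1/v(s))t^2+O(t^3)$, so $G^*>0$. On the other hand, $G\le0$ on $\{uu'\ge0\}$. Hence, for large $N$,

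$$\mathbb P(uu'\ge0)\le e^{-NG^*/2}.\tag{14}$$

The sets $\{u>0>u'\}$ and $\{u<0<u'\}$ have equal probability, and no single-site update moves directly between them. Start one chain from $\pi$ conditioned on each set. By (14) and stationarity, they meet within $t$ updates with probability at most $6te^{-NG^*/2}$ for large $N$, however they are coupled. So the algorithm of Section 4 needs exponential time on these bipartite models.

Linking gadgets along the edges of a graph turns the two phases into an encoding of Max-Cut.

*Proof of Theorem 1(ii):* In the Appendix.

## 7 Applications

### 7.1 Truncated Gaussian conditionals

Consider

$$\pi(\mathbf x)\propto\exp\Big\{-\tfrac12\mathbf x^\top Q\mathbf x-\sum_i\epsilon_ix_i\Big\}\,\mathbb I_{[0,B]^d}(\mathbf x),\qquad q_{ii}=1,\quad q_{ij}\ge0.\tag{15}$$

This is (1) with $\nu$ the standard normal law restricted to $[0,B]$. We do not require $Q$ to be positive definite.

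**Proposition 2** *For this $\nu$, the function $v^{-1/2}$ is convex on $\mathbb R$, and $\epsilon_c=0$.*

*Proof:* In the Appendix.

Theorem 1 therefore classifies every class $\mathcal M(\epsilon,\Lambda)$ of densities (15). It is tractable if $\epsilon\ge0$, or if $\epsilon<0$ and $\Lambda\le\Lambda_c(\epsilon)$. In all other cases it is hard.

**Example:** For $B=10$ and $\epsilon=-1$, numerical evaluation of (3) gives $\Lambda_c\approx14.5$. The diagonal dominance condition (19) of Beskos and Roberts requires $\Lambda<1$. The weak dependence bound (10) reaches about $1.6$.

### 7.2 Other site laws

The condition $\epsilon_c\le0$ says that $sm(s)$ is non-decreasing for $s>0$. Here are three cases.

*Geometrically concave densities.* Suppose $\nu$ has a density $\varphi$ with $\log\varphi(e^z)$ concave in $z$, allowing the value $-\infty$. For $X\sim p_s$, the density of $sX$ is proportional to $e^{-y}\varphi(y/s)$. It increases with $s$ in likelihood ratio order, so $\epsilon_c\le0$. This covers the autogamma model truncated to a bounded box, with a common site law. These models are log-concave in the variables $\log x_i$.

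*Irregular laws.* No such hidden log-concavity is needed. Let $\nu$ be any non-degenerate law on $[b,B]$ with an atom of mass $\rho$ at $b>0$. For $s\ge0$,

$$sv(s)\le\rho^{-1}\int s(x-b)^2e^{-s(x-b)}\nu(dx)\le\frac{B-b}{e\rho}.$$

Since $m\ge b$, we have $\epsilon_c\le0$ whenever $B-b\le e\rho b$. The rest of $\nu$ may be multimodal, discrete or singular.

*An atom at zero.* In this case $sm(s)\to0$ by dominated convergence. So $(s-\epsilon)m(s)$ is not non-decreasing on $[\epsilon,\infty)$ for any $\epsilon$. Its derivative is $m-(s-\epsilon)v$, and hence $\epsilon_c=\infty$. No fixed field then makes all interaction strengths tractable, unless NP = RP.

## 8 Conclusions

For a bounded repulsive auto-model, the mean and variance of a single full conditional decide whether exact simulation is polynomial at every fixed interaction strength. When the reciprocal standard deviation is convex, they also give the exact critical strength. On bipartite graphs, One-Shot CFTP is fast strictly inside these regions and exponentially slow on some models outside them.

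The results have several limits. Site laws are bounded and interactions are pairwise. Without convexity, we prove only that $\Lambda_c(\epsilon)$ is an upper bound on the tractable interaction strengths. The algorithm of Section 5 has a large polynomial cost, whose constant and degree may depend on $\Lambda$. We have not shown that bounding paths reach the threshold on graphs with odd cycles.

## APPENDIX

**Proof of Proposition 1, case (iii):**

Write $u=v^{-1/2}$ and $\kappa(s)=sm(s)$. Then

$$\kappa'=m-sv,\qquad\kappa''=2v^{3/2}(su'-u).$$

The set $D=\{s\ge0:\kappa'(s)<0\}$ is non-empty, and $\Lambda_c:=\Lambda_c(0)=\inf_Du^2$. Since $\kappa'(0)>0$, the point $s_0=\inf D$ is positive. It satisfies $\kappa'(s_0)=0$ and $\kappa''(s_0)\le0$.

Suppose first that $u'(s_0)<0$. As $u\to\infty$, it attains its minimum on $[0,\infty)$ at some $s_1>s_0$. On $[s_0,s_1]$ we have $u'\le0$, and so $\kappa''<0$. Hence $s_1\in D$ and $\Lambda_cv\le1$ on $[0,\infty)$. Take $a=\Lambda_c$, $\alpha=1$ and $\beta=0$.

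Suppose now that $u'(s_0)\ge0$. By convexity $\Lambda_c=1/v(s_0)$. Let $\Psi(s)=a+\beta s$ be the tangent to $u$ at $s_0$. Then $\beta\ge0$, and $a\ge0$ because $\kappa''(s_0)\le0$. Set $\alpha=a/\Lambda_c$ and $\Gamma=\alpha+\beta m-\Psi v$. We have $\Gamma(s_0)=0$ and

$$\Gamma'=2v^{3/2}(u'\Psi-\beta u).$$

The bracket vanishes at $s_0$ and has derivative $u''\Psi\ge0$. So $\Gamma$ is minimal at $s_0$, which proves (4). Finally $\alpha>0$, since otherwise (4) would make $D$ empty.

In both cases $w=\alpha(\Lambda_c-\Lambda)$ with $\alpha>0$. □

**Proof of Theorem 1(ii):**

Rescale so that $B=1$, and use the gadget of Section 6. The maximisers of $G$ form a compact set, symmetric under exchange of coordinates and contained in $\{uu'<0\}$. Let $u_-<0<u_+$ be their smallest and largest first coordinates. Put $c=(u_++u_-)/2$ and $r=(u_+-u_-)/2$. Let $\hat u$ be the point of $[u_-,u_+]$ nearest to $u$.

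Fix a small $\zeta>0$. By the large deviation principle, we can choose $\eta>0$ as small as we wish, and then $N$ large, so that in one gadget

$$\mathbb P(|u-\hat u|\ge\zeta)\le e^{-3\eta N},\qquad\mathbb P(|u-u_\pm|<\zeta)\ge e^{-\eta\zeta N},\qquad e^{\eta\zeta N}\ge4.\tag{16}$$

We take $\eta$ small enough that $\lambda+3\eta<\Lambda$ and $s-\lambda m(s)-3\eta>0$. From now on all these quantities are constants.

Let $\mathcal H$ be a graph with $n$ vertices and $M$ edges, of maximum degree three and with no isolated vertices. Place an independent gadget at each vertex $k$, and reweight by $e^{\eta N\Phi}$, where

$$\Phi(\mathbf u)=-\sum_{kl\in\mathcal H}(u_k-c)(u_l-c).$$

This adds couplings $\eta/N$, increases row sums by at most $3\eta$, and lowers fields by at most $3\eta$. The model is thus strictly inside $\mathcal M(0,\Lambda)$. It has bounded degree and finitely many coefficient values.

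The function $\Phi$ is affine and 3-Lipschitz in each coordinate. At a corner of $[u_-,u_+]^n$ defining a cut of size $\ell$, its value is $r^2(2\ell-M)$. Its maximum $\Phi^*$ on this cube therefore corresponds to a maximum cut.

Let $\mathbb E_0$ refer to independent gadgets. Restricting to a $\zeta$-neighbourhood of an optimal corner, (16) gives

$$\mathbb E_0e^{\eta N\Phi}\ge e^{\eta N(\Phi^*-4\zeta n)}.$$

Also by (16),

$$\mathbb E_0e^{3\eta N|u-\hat u|}\le e^{3\eta\zeta N}+1\le e^{4\eta\zeta N}.$$

Let $W=\{\Phi(\hat{\mathbf u})\le\Phi^*-9\zeta n\}$. Since $\Phi(\mathbf u)\le\Phi(\hat{\mathbf u})+3\sum_k|u_k-\hat u_k|$, independence gives

$$\mathbb E_0[e^{\eta N\Phi};W]\le e^{\eta N(\Phi^*-5\zeta n)}.$$

Consequently $\pi(W)\le e^{-\eta\zeta Nn}$.

Now replace the coefficients by rationals. We can do so finely enough to remain in the class and to change every log-weight by at most $\eta\zeta Nn/4$, for all $\mathcal H$. Then $\pi(W)\le e^{-\eta\zeta Nn/2}\le1/16$ for $n\ge4$.

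Suppose an approximate sampler of accuracy $\zeta$ exists. With probability at least $3/4-1/16>2/3$, its clipped group averages have $\Phi\ge\Phi^*-12\zeta n$. Move the coordinates to endpoints one at a time, never decreasing $\Phi$. Using fixed rational approximations to $u_\pm$ and $m(s)$ loses at most a further $\zeta n$.

The resulting cut is within $7\zeta n/r^2$ of the maximum, and the maximum is at least $n/4$. The constant $r$ does not depend on $\zeta$. There is a constant $\delta>0$ such that approximating Max-Cut within a factor $1-\delta$ is NP-hard on graphs of maximum degree three (Alimonti and Kann, 2000). Taking $\zeta<\delta r^2/28$ gives NP ⊆ BPP, and hence NP = RP. □

**Proof of Proposition 2:**

Up to translation, $p_s$ is the law of a standard normal variable $Z$ restricted to a bounded interval $[z_0,z_1]$. Let $\mu$ be its mean, $\phi$ the normal density, and

$$\tau(z)=\phi(z)^{-1}\int_z^{z_1}(t-\mu)\phi(t)\,dt$$

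its Stein kernel. Then $\tau$ vanishes at both endpoints and $\tau'=z\tau-z+\mu$. Differentiating gives

$$\tau''=\tau+z\tau'-1,\qquad\tau''''=z\tau'''+3\tau''.$$

We have $\tau''(z_0)=z_0(\mu-z_0)-1<0$. This is immediate if $z_0\le0$. If $z_0>0$, it follows by comparing $Z-z_0$ with an exponential variable of rate $z_0$. By symmetry $\tau''(z_1)<0$. The equation for $\tau''''$ excludes a positive interior maximum of $\tau''$. Hence $\tau$ is concave.

Let $Y=Z-\mu$ have third and fourth cumulants $k_3$ and $k_4$. The polynomial $P=Y^2-(k_3/v)Y-v$ is orthogonal to affine functions and has two roots in the support. Subtracting from $\tau$ its chord through those roots shows that $\mathbb E[\tau P]\le0$. Integration by parts gives

$$\mathbb E\tau=v,\qquad\mathbb E[\tau Y]=k_3/2,\qquad\mathbb E[\tau Y^2]=k_4/3+v^2.$$

Therefore $2vk_4\le3k_3^2$. Since $v'=-k_3$ and $v''=k_4$,

$$(v^{-1/2})''=\frac{3k_3^2-2vk_4}{4v^{5/2}}\ge0.$$

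The density of $\nu$ is geometrically concave, so $\epsilon_c\le0$ by Section 7.2. As $s\to\infty$, Laplace's method gives $m(s)=s^{-1}+O(s^{-3})$. For $\epsilon<0$, it follows that

$$(s-\epsilon)m(s)=1+|\epsilon|/s+O(s^{-2}).$$

This exceeds its limit for large $s$, so its derivative $m-(s-\epsilon)v$ is somewhere negative. Hence $\epsilon_c>\epsilon$ for every $\epsilon<0$, and $\epsilon_c=0$. □
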